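\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\var}{\operatorname{var}}
\newcommand{\opt}{{\operatorname{opt}}}
\newcommand{\ind}{{\operatorname{ind}}}
\newcommand{\rank}{{\operatorname{rank}}}
\newcommand{\F}{\mathcal F}

\title{Efficiency bound and minimax rates for Sobol index inference in deterministic models with independent inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimator of a Sobol index built from one i.i.d.\ sample of size $n$ is usually called efficient if it reaches the variance bound of the model in which only the inputs of interest are recorded. We consider a bounded deterministic code with $p$ independent, continuously distributed inputs, all of them recorded, and a group of $d<p$ inputs. The efficiency bound can then be smaller by an arbitrarily large factor. We construct a rank-based estimator that attains it whenever the conditional expectation is $s$-H\"older on the quantile scale with $s>d/4$. If the code is also $t$-H\"older with $0<t\le s$, we show that uniformly efficient estimation is possible if and only if $s\ge 1/4$ and $s(1+4t/p)>d/4$. On the same classes with known input distributions, the minimax rate is $N^{-1/2}+N^{-4s/(4s+d)}$, where $N=n^{1+2t/p}$.
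\end{abstract}

\textbf{Keywords:} Sensitivity analysis, rank statistics, asymptotic efficiency, minimax rates

\section{Introduction}

Global sensitivity analysis studies how the output $Y$ of a computer code depends on its random inputs $X_1,\dots,X_p$. In the classical framework of Sobol \cite{sobol}, the code is deterministic and the inputs are independent. The influence of a group $X_u$ of $d$ inputs is measured by
$$ S:=\frac{\var(\E(Y|X_u))}{\var(Y)}=\frac{\eta-\E(Y)^2}{\var(Y)},\qquad \eta:=\E\big(\E(Y|X_u)^2\big). $$
Runs of the code are expensive, so one wants to know how accurately $S$ can be estimated from a given i.i.d.\ sample of $n$ runs. The methods with the strongest guarantees belong to three families.
\begin{itemize}
\item Rank and nearest neighbor estimators \cite{chatterjee,GGKL,devroye}. For $d=1$, Klein and Rochet \cite{KR} showed that averaging rank estimators over a growing number of lags brings the variance down to the efficiency bound. A blockwise analogue for Chatterjee's correlation is studied in \cite{brace}.
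\item Kernel, projection and one-step estimators \cite{DS,DG,DGKLP,DH}. For general $d$, the kernel estimator of \cite{DGKLP} needs smoothness $s>d/2$. The cross-fitted estimator of \cite{DH} needs an estimate of $\E(Y|X_u)$ with error $o(n^{-1/4})$.
\item Higher order influence functions \cite{LMNR}. They are efficient for $s>d/4$ when the density of $X_u$ is bounded above and below. In regression models, the rate $n^{-1/2}$ is out of reach for $s<d/4$ \cite{RTLV}, as for other quadratic functionals \cite{BR}.
\end{itemize}

In this literature, efficiency refers to the bound
$$ \sigma^2_\opt=4\,\E(\Phi^2V)+\var(\Phi^2),\qquad \Phi=\E(Y|X_u),\quad V=\var(Y|X_u), $$
of the nonparametric model for the pair $(X_u,Y)$, see \cite{DG,KLRN}. This model treats $Y-\Phi$ as noise. In Sobol's framework, $Y-\Phi$ is a function of independent variables that the user has recorded. We determine the limits of inference in that framework, and find that the bound, the threshold and the rate all change.

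When the input distributions are unknown, the efficiency bound is the sum $\sigma^2_\ind$ of the first order terms in the Hoeffding decomposition of $\sigma^2_\opt$. For bounded codes, we attain it with a rank estimator as soon as $s>d/4$. If the code is $t$-H\"older, the exact condition for uniform efficiency becomes
$$ s\ge 1/4\quad\text{and}\quad s\,(1+4t/p)>d/4 . $$
When the input distributions are known, $n$ runs of a $t$-H\"older code give the same minimax rate as $n^{1+2t/p}$ noisy observations. Smoothness is always measured on the quantile scale of the inputs.

Several of our tools are classical. The additive tangent space of a product model is standard \cite{BKRW}, and averages over products of empirical measures are studied in \cite{KCJ}. Subtracting a surrogate is the control variate method. Its rate $n^{-1/2-t/p}$ for integrals is due to Bakhvalov \cite{bakhvalov} and remains valid with i.i.d.\ nodes \cite{KNS}; see \cite{CV} for recent work on variance reduction for sensitivity indices. The quadratic correction follows \cite{BR,laurent}. To our knowledge, the attainment of $\sigma^2_\ind$, the threshold and the minimax rates for Sobol indices are new. The upper bounds view the ranks as a Latin hypercube design \cite{stein} on a random grid. The lower bounds have to hide a signal in data that contain no noise.

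Section \ref{sec:rank} gives the assumptions and defines the estimator. The results are stated in Section \ref{sec:theory} and evaluated on examples in Section \ref{sec:num}. All proofs are in the Appendix.

\section{Rank estimators with a surrogate model}\label{sec:rank}

Let $X_1,\dots,X_p$ be independent with continuous distribution functions $F_1,\dots,F_p$, and let $Y$ be a measurable function of $X=(X_1,\dots,X_p)$. The vector $U=(F_j(X_j))_{j\le p}$ is uniform on $[0,1]^p$, and $Y=f(U)$ for an unknown function $f$. We take $u=\{1,\dots,d\}$ with $1\le d<p$, so that
$$ \Phi(x_u)=\int f(x)\,dx_{d+1}\cdots dx_p,\qquad \eta=\int\Phi^2 . $$
We observe independent copies $(X^{(i)},Y_i)$, $i=1,\dots,n$, of $(X,Y)$.

For $s>0$, let $\|\cdot\|_{C^s}$ be the usual H\"older norm on the unit cube. It bounds the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-H\"older constants of the highest ones. We use the assumptions
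\begin{equation}\label{H1}\tag{H1} \sup|f|\le L, \end{equation}
\begin{equation}\label{H2}\tag{H2} \|\Phi\|_{C^s}\le L, \end{equation}
\begin{equation}\label{H3}\tag{H3} \|f\|_{C^t}\le L,\qquad 0<t\le s . \end{equation}
Condition \eqref{H3} implies \eqref{H2} with $s=t$, but integration may make $\Phi$ smoother than $f$. We write $\F(s,t)$ for the set of functions that satisfy all three conditions, with $L>0$ fixed.

Discarding at most three observations, we assume that $4$ divides $n$. We split the sample into halves $A$ and $B$ of size $m=n/2$. The estimator has two ingredients, which depend on a polynomial degree $q$.

The first is a matrix of weights. Given an integer $k$ with $k_0\le k\le m$, where $k_0$ depends only on $q$, cut $\{1,\dots,m\}$ into consecutive blocks of sizes between $k$ and $2k$. Lemma \ref{lem:weights} provides, on each block, a symmetric matrix with zero diagonal and entries $O(1/k)$ that leaves polynomials of degree at most $q$ unchanged. Let $M_1$ be the resulting block diagonal matrix, and set
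$$ M(r,r')=\prod_{j=1}^d M_1(r_j,r'_j),\qquad r,r'\in\{1,\dots,m\}^d . $$

The second is a surrogate $\tilde f$ of the code, computed from $A$. We use the same symbol for the surrogate on the original scale and on the quantile scale. Consider the grid
$$ G=\{X^{(i)}_1:i\in B\}\times\dots\times\{X^{(i)}_p:i\in B\}, $$
which the ranks identify with $\{1,\dots,m\}^p$. Let $\tilde\Phi$ be the average of $\tilde f$ over the last $p-d$ coordinates of $G$. For $i\in B$, let $R_i\in\{1,\dots,m\}^d$ collect the ranks within $B$ of the first $d$ inputs, and let $e_i=Y_i-\tilde f(X^{(i)})$. We define
\begin{equation}\label{eq:est}
\widehat\eta_B=\frac1{m^d}\sum_{r}\tilde\Phi(r)\,(M\tilde\Phi)(r)+\frac2m\sum_{i\in B}(M\tilde\Phi)(R_i)\,e_i+m^{d-2}\sum_{i,i'\in B}M(R_i,R_{i'})\,e_ie_{i'} .
\end{equation}
Exchanging the halves gives $\widehat\eta_A$, and the final estimator is $\widehat\eta=(\widehat\eta_A+\widehat\eta_B)/2$. For $d=1$, formula \eqref{eq:est} reduces to
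$$ \widehat\eta_B=\frac1m\sum_{i,i'\in B}M_1(R_i,R_{i'})\,\tilde Y_i\tilde Y_{i'},\qquad \tilde Y_i=\tilde\Phi(R_i)+e_i . $$
This is a weighted average of lagged products as in \cite{KR}, applied to outputs from which the fitted effect of the other inputs has been removed.

Any bounded surrogate is allowed in Proposition \ref{prop:oracle} below. The \emph{default estimator} uses $q=\lfloor p/2\rfloor$ and the following choices. Split $A$ into equal parts $A'$ and $A''$, and map inputs to $[0,1]^p$ by the marginal empirical distribution functions of $A'$. Fix $J_0\ge2$, depending on $p$ and $q$, as in the proof of Proposition \ref{prop:sur}. Call a dyadic cube \emph{filled} if each of its $J_0^p$ congruent subcubes contains a mapped point of $A'$. To evaluate $\tilde f$ at a mapped point $z$, take the smallest filled cube containing $z$, select the first observation of $A'$ in each subcube, and evaluate at $z$ their least squares polynomial of degree at most $q$. If there is no such cube, return $0$. Finally, set
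\begin{equation}\label{eq:k}
\widehat\alpha=\frac1n+\frac4n\sum_{i\in A''}\big(Y_i-\tilde f(X^{(i)})\big)^4,\qquad k=\Big\lceil m\Big(\frac{\widehat\alpha\log n}{n}\Big)^{1/d}\Big\rceil,
\end{equation}
with $k$ truncated to $[k_0,m]$. The default estimator depends only on the outputs and on the ranks of the inputs. It does not involve $s$, $t$ or $L$, and it needs no further run of the code.

To estimate $S$, we estimate $\E(Y^r)$, $r=1,2$, by the mean of $\tilde f^r$ over $G$ plus the mean of $Y_i^r-\tilde f(X^{(i)})^r$ over $B$, again averaged over the two halves. The estimator $\widehat S$ is the corresponding ratio, truncated to $[0,1]$.

\section{Theoretical results}\label{sec:theory}

We first identify the efficiency bound. Let
$$ \psi=2\Phi f-\Phi^2,\qquad \varphi(U)=\sum_{j=1}^p\big(\E(\psi(U)\,|\,U_j)-\eta\big). $$
The variance of $\psi(U)$ is $\sigma^2_\opt$, and $\varphi$ is the additive part of its Hoeffding decomposition.

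\begin{prop}\label{prop:bound}
Under \eqref{H1}, $\varphi$ is the efficient influence function of $\eta$ in the model where the code is fixed and the inputs are independent with unknown distributions. Hence every regular estimator has a limit distribution with variance at least
$$ \sigma^2_\ind=\sum_{j=1}^p\var\big(\E(\psi(U)\,|\,U_j)\big)=\sigma^2_\opt-\var\big(\psi(U)-\varphi(U)\big). $$
\end{prop}

This bound applies even to a user who knows the code and only has to learn the input distributions. An estimator $T_n$ is regular and attains it if
$$ \Delta_n(T_n):=\sqrt n\;\E\Big|T_n-\eta-\frac1n\sum_{i=1}^n\varphi(U^{(i)})\Big| $$
tends to zero \cite[Lemma 25.23]{vdv}. We call $T_n$ \emph{uniformly efficient} on $\F(s,t)$ if this convergence is uniform over $f\in\F(s,t)$ and all continuous $F_1,\dots,F_p$. The next two propositions bound the cost of not knowing the code. They involve
$$ \alpha=\int_{[0,1]^p}(f-\tilde f)^4,\qquad K=(m/k)^d . $$

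\begin{prop}\label{prop:oracle}
Assume \eqref{H1} and \eqref{H2} with $s\le q+1$. Let $\tilde f$ and $k$ depend on $A$ only, with $|\tilde f|\le L'$. Then
$$ \E\Big(\Big|\widehat\eta_B-\eta-\frac1m\sum_{i\in B}\varphi(U^{(i)})\Big|\;\Big|\,A\Big)\le C\Big(\frac{\alpha^{1/4}}{\sqrt n}+\frac{\sqrt{\alpha K}}{n}+K^{-2s/d}+\frac1n\Big), $$
where $C$ depends only on $p,q,s,L,L'$.
\end{prop}

Without a surrogate, the second term forces $K=o(n)$, and the third then requires $s>d/4$. A small $\alpha$ allows many more blocks than observations.

\begin{prop}\label{prop:sur}
Under \eqref{H1}, the local polynomial surrogate satisfies $|\tilde f|\le CL$ and $\E(\alpha)\to0$. Under \eqref{H3} with $t\le\min(q+1,p/2)$, it satisfies $\E(\alpha)\le Cn^{-4t/p}$. If it is built with the true distribution functions, the last bound holds for all $t\le q+1$.
\end{prop}

\begin{theorem}\label{th:eff}
Let $\widehat\eta$ be the default estimator.
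\begin{itemize}
\item[(i)] Under \eqref{H1} and \eqref{H2} with $s>d/4$, we have $\Delta_n(\widehat\eta)\to0$.
\item[(ii)] If $0<t\le s$, $s>1/4$ and $s(1+4t/p)>d/4$, then $\widehat\eta$ is uniformly efficient on $\F(s,t)$.
\end{itemize}
In both cases $\sqrt n(\widehat\eta-\eta)$ converges in distribution to $\mathcal N(0,\sigma^2_\ind)$. If $\var(Y)>0$, then $\widehat S$ is also regular and asymptotically efficient.
\end{theorem}

In part (i) the code may be any bounded measurable function, since only $\Phi$ has to be regular.

We now turn to rates. Let $\mathcal R_n=\inf_{T_n}\sup\E|T_n-\eta|$, where the supremum is over $f\in\F(s,t)$ and all continuous $F_1,\dots,F_p$. The infimum is over all estimators, whether or not they are based on ranks. Let $\mathcal R_n^*$ be the same risk when the $F_j$ are known, that is, when the $U^{(i)}$ are observed.

\begin{theorem}\label{th:rates}
Let $0<t\le s$, $1\le d<p$ and $N=n^{1+2t/p}$.
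\begin{itemize}
\item[(i)] With known input distributions, $\mathcal R_n^*\asymp N^{-1/2}+N^{-4s/(4s+d)}$.
\item[(ii)] If $d\ge2$, then $\mathcal R_n\asymp n^{-1/2}+N^{-4s/(4s+d)}$.
\item[(iii)] If $d=1$, then $\mathcal R_n\asymp n^{-1/2}$ for $s\ge1/4$, and $\mathcal R_n=n^{-2s+o(1)}$ for $s<1/4$.
\end{itemize}
The same rates hold for $S$ over $\{f\in\F(s,t):\var(Y)\ge v_0\}$, for every sufficiently small fixed $v_0>0$.
\end{theorem}

The rate in (i) is the classical rate for a quadratic functional, with $n$ replaced by $N$. It is faster than $n^{-1/2}$ exactly when $s(1+4t/p)>d/4$. The additional term in (iii) appears because ranks do not show which pairs of inputs are much closer than $1/n$ on the quantile scale. Our last result settles the existence of efficient estimators, boundary cases included.

\begin{theorem}\label{th:iff}
Let $0<t\le s$ and $1\le d<p$. A uniformly efficient estimator of $\eta$ on $\F(s,t)$ exists if and only if
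$$ s\ge\frac14\qquad\text{and}\qquad s\Big(1+\frac{4t}{p}\Big)>\frac d4 . $$
\end{theorem}

For $d\ge2$, the second condition implies $s>1/4$. The default estimator therefore covers every attainable case except $d=1$, $s=1/4$. In that case we use an average of lags with signed weights.

\section{Numerical analysis}\label{sec:num}

The values in this section come from closed formulas, not from simulation.

Consider first $Y=\sin(5X_1)+2X_1X_2$ with $u=\{1\}$ and $X_1$ uniform on $[0,1]$. This is the first example of \cite{KR}, with the Gaussian noise replaced by a recorded, bounded, continuous input $X_2$ of mean $0$ and variance $1$. Here $\psi=\Phi^2+4X_1\Phi X_2$, so that
$$ \sigma^2_\opt=\var(\Phi^2)+16\,\E(X_1^2\Phi^2)\approx3.357,\qquad \sigma^2_\ind=\var(\Phi^2)+16\,\big(\E(X_1\Phi)\big)^2\approx0.275 . $$
The lag one rank estimator has asymptotic variance $\sigma^2_\rank=\sigma^2_\opt+\E(V^2)\approx6.557$. Averaging the lags thus gains a factor of about $2$, and using the second input gains a further factor of about $12$.

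The gain can grow with the number of inputs. For $f(x)=\sum_{j\le p}(x_j-1/2)$ and $d=1$, we find $\sigma^2_\ind=1/180$ and $\sigma^2_\opt=(5p-4)/180$. For the index $S$ itself, the ratio of the two bounds is $5p-13/2$, which equals $43.5$ for ten inputs.

Finally, take $s=t$. For $d\ge2$, the threshold of Theorem \ref{th:iff} is
$$ s>\frac{\sqrt{p^2+4pd}-p}{8} . $$
Total indices correspond to $d=p-1$. For large $p$, their threshold is about $0.155\,p$ instead of $0.25\,p$. For a Lipschitz code, the condition $s>d/4$ covers $d\le3$, whereas Theorem \ref{th:eff} covers $d<4+16/p$. This includes every group of inputs when $p\le7$.

\section{Conclusion}

For a bounded deterministic code with independent, continuous and recorded inputs, the relevant efficiency bound is $\sigma^2_\ind$. A rank estimator applied to the residuals of a surrogate attains it under the conditions of Theorem \ref{th:eff}, so that not knowing the code costs nothing to first order. We have characterized the H\"older classes on which this is uniformly possible. We have also found the minimax rates up to constants, apart from a factor $n^{o(1)}$ for unknown input distributions with $d=1$ and $s<1/4$.

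The results are asymptotic with $p$ fixed. The default surrogate was chosen for its simple analysis, and its constants and the cost of averaging over $G$ grow quickly with $p$. Dependent inputs and unrecorded inputs are not covered.

\section{Appendix}

The constants $c,C>0$ may change from line to line and do not depend on $n$ or on $f$ within the class considered. We take $n$ large enough throughout. Norms and inner products on a finite grid refer to its uniform probability measure, and $P_G$ denotes the mean over $G$. An unmarked norm is an $L^2$ norm.

\subsection*{Technical lemmas}

The first construction comes from unbiased variance estimation \cite{HRK}.

\begin{lemma}\label{lem:weights}
For every $b\ge k_0(q)$, there is a symmetric $b\times b$ matrix with zero diagonal and entries bounded by $C_q/b$ that fixes $(\pi(1),\dots,\pi(b))$ for every polynomial $\pi$ of degree at most $q$.
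\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto these vectors. By equivalence of norms on polynomials and convergence of Riemann sums, $\max_r\pi(r)^2\le(C/b)\sum_r\pi(r)^2$ for large $b$. Thus $|\Pi_{rr'}|\le(\Pi_{rr}\Pi_{r'r'})^{1/2}\le C/b$.

The matrix with entries $((I-\Pi)_{rr'})^2$ differs from $I$ by a matrix whose $r$-th absolute row sum is at most $3\Pi_{rr}\le1/2$. Hence there is a diagonal matrix $D$, with entries bounded by $2$, such that $(I-\Pi)D(I-\Pi)$ has unit diagonal. Take $I-(I-\Pi)D(I-\Pi)$. Off the diagonal it equals $D\Pi+\Pi D-\Pi D\Pi$, whose entries are at most $6C/b$ in absolute value.
\end{proof}

It follows that $M$ is symmetric, that $M(r,r')=0$ if $r_j=r_j'$ for some $j$, and that
\begin{equation}\label{eq:M}
m^d\,|M(r,r')|\le CK,\qquad \sum_{r'}|M(r,r')|\le C .
\end{equation}
In particular, the matrices $M$ and $|M|$ are bounded on every $L^r$, $1\le r\le\infty$.

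\begin{lemma}\label{lem:lhs}
Let $Z_1,\dots,Z_m\in\{1,\dots,m\}^p$ have their $p$ coordinate sequences given by independent uniform permutations. Let $H(x,y)$ be symmetric and vanish whenever $x_j=y_j$ for some $j$. Write $H_1(x)$ for its mean over $y$ and $\bar H$ for its overall mean. Then
$$ \E\Big(\frac1{m^2}\sum_{i,i'}H(Z_i,Z_{i'})-\bar H\Big)^2\le C\Big(\frac{\|H_1\|^2}{m}+\frac{\|H\|^2}{m^2}\Big). $$
Moreover, $\E\big(m^{-1}\sum_iv(Z_i)-P_Gv\big)^2\le C\|v\|^2/m$ for every function $v$.
\end{lemma}

\begin{proof}
For $r\le4$, the law of $(Z_1,\dots,Z_r)$ has a density with respect to the law of $r$ independent uniform points. This density is a constant $1+O(1/m)$ times the indicator that no two points share a coordinate. Let $T$ be the statistic. Then $\E(T)=\bar H(1+O(1/m))$, and sorting pairs of indices by their overlap gives
$$ \E(T^2)=(1+O(m^{-1}))\,T_4+O(m^{-1})\,|T_3|+O(m^{-2})\,\|H\|^2 . $$
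Here $T_4$ and $T_3$ are the means of $H(x,y)H(x',y')$ and $H(x,y)H(x,y')$ times the indicator, over independent uniform points.

In $T_4$, the indicator may be replaced by the product of the $4p$ factors $1-\mathbf 1\{z_j=z'_j\}$ with $z\in\{x,y\}$ and $z'\in\{x',y'\}$. Expand this product. A term in which one variable occurs in two equalities vanishes, because it forces $x_j=y_j$ or $x_j'=y_j'$. A term with $l$ disjoint equalities equals $\pm m^{-l}$ times the inner product of two conditional means of $H$, each given $l$ variables. It equals $\bar H^2$ for $l=0$. It is bounded by $\|H_1\|^2/m$ for $l=1$, and by $\|H\|^2/m^2$ for $l\ge2$.

The same expansion with $x$ fixed gives $|T_3|\le\|H_1\|^2+C\|H\|^2/m$. Since $\bar H^2\le\|H_1\|^2$, the first claim follows. For the second, apply it to $(v(x)+v(y))/2$ multiplied by the indicator that $x$ and $y$ share no coordinate.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:bound}}

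Give $U_j$ the density $1+\theta h_j$, with $h_j$ bounded and centered, and keep the code fixed. The score at $\theta=0$ is $\sum_jh_j(U_j)$. The parameter becomes
$$ \eta_\theta=\int\Big(\int f\prod_{j>d}(1+\theta h_j)\,dx_{d+1}\cdots dx_p\Big)^2\prod_{j\le d}(1+\theta h_j)\,dx_u . $$
Its derivative at $0$ is
$$ \sum_{j\le d}\E(\Phi^2h_j)+2\sum_{j>d}\E(\Phi fh_j)=\sum_j\E(\psi h_j)=\E\Big(\varphi\sum_jh_j\Big). $$
The function $\varphi$ is itself such a score, so it is the efficient influence function. The lower bound is the convolution theorem \cite[Theorem 25.20]{vdv}, and the variance identity is orthogonality in the Hoeffding decomposition. \qed

\subsection*{Proof of Proposition \ref{prop:oracle}}

We work conditionally on $A$ and place $G$ on the quantile scale. Let $\Phi_G$ be the average of $f$ over the last $p-d$ coordinates of $G$.

\medskip
\textit{Step 1: the value of the parameter on the grid.} The $mp$ variables $U^{(i)}_j$, $i\in B$, are independent. If a function has Hoeffding decomposition $\sum_wv_w$, the variables $P_Gv_w$ are therefore orthogonal, with second moments $\|v_w\|^2/m^{|w|}$. Applied to $f(x_u,\cdot)$, this gives
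\begin{equation}\label{eq:PhiG} \E\|\Phi_G-\Phi\|^2\le L^2/m , \end{equation}
where the norm is taken on the grid. Now $\|\Phi_G\|^2=P_G\psi+\|\Phi_G-\Phi\|^2$. Applying the same fact to $\psi$, we obtain
$$ \E\Big|\,\|\Phi_G\|^2-\eta-\frac1m\sum_{i\in B}\varphi(U^{(i)})\Big|\le\frac Cm . $$

\textit{Step 2: the sampling error.} Condition also on the order statistics of each input in $B$. The full rank vectors are then distributed as in Lemma \ref{lem:lhs}. Put $g=f-\tilde f$ and $H(x,y)=m^dM(x_u,y_u)g(x)g(y)$ on $G$. Then
$$ \langle\Phi_G,M\Phi_G\rangle=\langle\tilde\Phi,M\tilde\Phi\rangle+2P_G\big((M\tilde\Phi)g\big)+\bar H . $$
The first term is the first term of \eqref{eq:est}. Since $M\tilde\Phi$ is bounded, the second term of \eqref{eq:est} estimates the second with mean squared error at most $C\|g\|^2/m$.

For the third, set $H$ to zero when $x_j=y_j$ for some $j>d$. This leaves the statistic unchanged and modifies $\bar H$ by $O(1/m)$. By \eqref{eq:M} and H\"older's inequality, the modified kernel satisfies $\|H_1\|^2\le CP_Gg^4$. Using $2g(x)^2g(y)^2\le g(x)^4+g(y)^4$, it also satisfies $\|H\|^2\le CK\,P_Gg^4$. Before sorting, each point of $G$ is uniform on the cube, so $\E(P_Gg^4)=\alpha$. Since $\alpha$ is bounded, Lemma \ref{lem:lhs} and Jensen's inequality give
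$$ \E\big|\widehat\eta_B-\langle\Phi_G,M\Phi_G\rangle\big|\le C\Big(\frac{\alpha^{1/4}}{\sqrt m}+\frac{\sqrt{\alpha K}}m+\frac1m\Big). $$

\textit{Step 3: the bias.} Let $\pi$ be a polynomial of degree at most $q$ in the ranks on each product of blocks. As $M\pi=\pi$ and $M$ is symmetric,
$$ |\langle\Phi_G,(I-M)\Phi_G\rangle|=|\langle\Phi_G-\pi,(I-M)(\Phi_G-\pi)\rangle|\le C\|\Phi_G-\pi\|^2 . $$
If $s\le1$, let $\pi$ be the value of $\Phi$ at one corner of each product of blocks. A block spans fewer than $2k$ uniform spacings, so its width has second moment at most $C(k/m)^2$. Hence $\E\|\Phi-\pi\|^2\le C(k/m)^{2s}$.

If $s>1$, then $\Phi$ is Lipschitz, and the $r$-th uniform order statistic is within $Cm^{-1/2}$ of $r/m$ in $L^2$. Taking for $\pi$ the Taylor polynomials of $r\mapsto\Phi(r/m)$ gives $\E\|\Phi-\pi\|^2\le C(k/m)^{2s}+C/m$. Together with \eqref{eq:PhiG} and the first two steps, this proves the result. \qed

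\subsection*{Proof of Proposition \ref{prop:sur}}

On the unit cube, the Lipschitz constant of a polynomial of degree at most $q$ is bounded by a constant times its supremum. We can thus choose $J_0\ge2$ so that this supremum is at most twice the maximum over any set meeting all $J_0^p$ subcubes. Least squares on $J_0^p$ points increases the maximum norm by a factor of at most $J_0^{p/2}$.

Fix $x\in[0,1]^p$. Let $z$ and $z_i$ be the images of $x$ and $U^{(i)}$ under the empirical distribution functions. If a filled cube contains $z$, then every polynomial $\pi$ of degree at most $q$ satisfies
\begin{equation}\label{eq:leb} |\tilde f(x)-\pi(z)|\le C\max_{i\text{ selected}}|Y_i-\pi(z_i)| . \end{equation}
Taking $\pi=0$ gives $|\tilde f|\le CL$.

Let $D$ be the largest uniform deviation of the $p$ empirical distribution functions. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\Prob(D\ge y)\le Ce^{-cny^2}$. Let $\rho$ be the side of the cube used at $z$, with $\rho=2$ if there is none. Suppose $D<2^{-l}/(4J_0)$. The dyadic cube of side $2^{-l}$ containing $z$ is then one of at most $3^p$ cubes around $x$. It is filled if, for each of its subcubes, the concentric cube of half the side contains some $U^{(i)}$ with $i\in A'$. Since $p\ge2$, a union bound gives
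$$ \Prob(\rho>2^{-l})\le C\exp(-cn2^{-lp}),\qquad l\ge0 . $$

Under \eqref{H3}, apply \eqref{eq:leb} to the Taylor polynomial of $f$ at $z$. This yields $|\tilde f(x)-f(x)|\le C(\rho^t+D^{\min(t,1)})$, hence
$$ \E(\alpha)\le Cn^{-4t/p}+Cn^{-2\min(t,1)} . $$
The first term dominates when $t\le p/2$. With the true distribution functions, $D=0$ and the second term is absent.

Under \eqref{H1} alone, let $x$ be a Lebesgue point of $f$. The selected $U^{(i)}$ lie within $\rho+2D=O_P(n^{-1/p})$ of $x$. For each fixed $T$,
$$ \E\sum_{i\in A'}|f(U^{(i)})-f(x)|\,\mathbf 1\{|U^{(i)}-x|_\infty\le Tn^{-1/p}\}\to0 . $$
So \eqref{eq:leb} with the constant $\pi=f(x)$ shows that $\tilde f(x)\to f(x)$ in probability. Bounded convergence gives $\E(\alpha)\to0$. \qed

\subsection*{Proof of Theorem \ref{th:eff}}

We apply Proposition \ref{prop:oracle} with $s'=\min(s,d/2)$. Its first term has expectation $o(n^{-1/2})$ by Proposition \ref{prop:sur}, uniformly in case (ii).

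The residuals are bounded, so Chebyshev's inequality gives $\Prob(\widehat\alpha<\alpha/2\,|\,A')\le C/(n\alpha)$. As $\widehat\alpha\ge1/n$, we get $\E(\alpha/\widehat\alpha)\le C$. By \eqref{eq:k}, $K\le n/(\widehat\alpha\log n)$ for large $n$. The second term thus has expectation at most $C(n\log n)^{-1/2}$.

For the third term, \eqref{eq:k} and Jensen's inequality give
$$ \E\big(K^{-2s'/d}\big)\le C\Big(\frac{\E(\widehat\alpha)\log n}{n}\Big)^{2s'/d}+Cn^{-2s'} . $$
If $s>d/4$, this is $o(n^{-1/2})$ because $\widehat\alpha$ is bounded. Otherwise we are in case (ii) with $t\le s=s'\le d/4$, so $\E(\widehat\alpha)\le Cn^{-4t/p}$. The two exponents $(1+4t/p)2s/d$ and $2s$ then exceed $1/2$ by assumption. Averaging over the two halves proves (i) and (ii), and the central limit theorem follows.

By Lemma \ref{lem:lhs} and the argument of Step 1 above, the estimators of $\E(Y)$ and $\E(Y^2)$ are asymptotically linear. Their remainders have mean absolute value at most $C\,\E(\alpha^{1/4})/\sqrt n+C/n$. Their influence functions are the additive parts of $f$ and $f^2$, which are efficient by the argument of Proposition \ref{prop:bound}. The delta method gives the result for $\widehat S$. \qed

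\subsection*{Proof of Theorem \ref{th:rates}: upper bounds}

For (i), build the surrogate with the true distribution functions and $q\ge s$. Let $\tilde\Phi$ now be its integral over the last $p-d$ variables. Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree at most $q$ on $K$ congruent cubes of $[0,1]^d$. Its kernel $\Pi(x_u,y_u)$ is bounded by $CK$ and vanishes unless both points lie in the same cube. Consider
$$ \|\Pi\tilde\Phi\|^2+\frac2m\sum_{i\in B}(\Pi\tilde\Phi)(U_u^{(i)})\,e_i+\frac1{m(m-1)}\sum_{i\ne i'\in B}\Pi(U^{(i)}_u,U^{(i')}_u)\,e_ie_{i'} . $$
Given $A$, its mean is $\|\Pi\Phi\|^2=\eta+O(K^{-2s/d})$. Hoeffding's variance formula for U-statistics and the kernel estimates of Step 2 bound its variance by $C(\sqrt\alpha/n+\alpha K/n^2)$. By Proposition \ref{prop:sur}, its risk is at most
$$ C\big(N^{-1/2}+\sqrt K/N+K^{-2s/d}\big). $$
It remains to choose $K\asymp N^{2d/(4s+d)}$.

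For (ii) and (iii), use Propositions \ref{prop:oracle} and \ref{prop:sur} with a deterministic $k$. If $s\ge d/4$, replace $s$ by $d/4$ and take $K\asymp n$. If $s<d/4$ and $d=1$, take $k=k_0$. If $s<d/4$ and $d\ge2$, take $K\asymp N^{2d/(4s+d)}$. This means $k\asymp nN^{-2/(4s+d)}$, which tends to infinity because $2+4t/p<4s+d$.

For $S$, the moments of $Y$ are estimated at rate $n^{-1/2}$ by empirical means. In case (i), they are estimated at rate $N^{-1/2}$ by $\int\tilde f^r+m^{-1}\sum_{i\in B}(Y_i^r-\tilde f(U^{(i)})^r)$. When $\var(Y)\ge v_0$, the error of the truncated ratio is at most $C$ times the sum of the three errors. \qed

\subsection*{Proof of Theorem \ref{th:rates}: lower bounds}

We use the method of two priors \cite[Section 2.7.4]{tsybakov}. Suppose that the two marginal laws of the data are within $1/4$ in total variation. Suppose also that, with prior probabilities tending to one, the parameter lies on opposite sides of a fixed interval of length $\epsilon_n$. Then the minimax risk is at least $c\epsilon_n$.

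Write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The distance $d_H$ dominates total variation, and its square is subadditive over products. All variables $\xi$ below are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. The laws of $\xi$ and $\xi+y$ satisfy $d_H^2\le Cy^2$. We also use the standard fact that a sum of smooth bumps of width $h$ and height $O(h^t)$, with bounded overlap, has bounded $C^t$ norm.

In Parts 1 and 2 the inputs are uniform and
$$ f=\varepsilon(f_0+g),\qquad f_0(x)=x_1+w_0(x_p). $$
Here $w_0\ne0$ is smooth, centered and supported in $(1/2,1)$, and the random function $g$ is supported in $\{x_p\le1/2\}$. The constant $\varepsilon$ is small enough that $f\in\F(s,t)$. If $g_u$ denotes the integral of $g$ over the last $p-d$ variables, then
\begin{equation}\label{eq:odds}
\eta=\varepsilon^2\|x_1+g_u\|^2,\qquad \frac S{1-S}=\frac{\var(x_1+g_u)}{\|w_0\|^2+\|g\|^2-\|g_u\|^2} .
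\end{equation}
In all four parts, $\var(Y)$ is bounded away from zero.

\medskip
\textit{Part 1: the term $N^{-4s/(4s+d)}$, for $s<d/4$.} We first build a random function that acts as noise. Let $h\asymp n^{-1/p}$ be a power of $2$ with $h\le1/16$, and put $a=h^t$, so that $N\asymp n/a^2$. Fix a smooth function $\chi$, supported in $(-2,3)^p$ and equal to $1$ on $[0,1]^p$, with $\int\chi\,dx_p\equiv0$. For a dyadic cube $Q$ of side $h_Q$, let $\chi_Q$ be the rescaled copy that equals $1$ on $Q$. Set
$$ W=\sum_Qa_Q\,\xi_Q\,\chi_Q,\qquad a_Q=a\,(h_Q/h)^{d/4}, $$
where $Q$ runs over the dyadic cubes of side at most $h$ in the slab $\{1/8\le x_p\le3/8\}$. The cubes of a given side contribute at most $C(h_Q/h)^{d/4-t}$ to the $C^t$ norm. As $t<d/4$, we get $\|W\|_{C^t}\le C$. Also $|W|\le Ca$ and $\int W\,dx_p\equiv0$.

Next, cut $[0,1]^d$ into cubes $I$ of side $\ell\asymp N^{-2/(4s+d)}$, and note that $\ell^s\le Ca$. Let $b_I$ be rescaled copies of a smooth $b\ne0$ that is supported in $(0,1)^d$ and orthogonal to $1$ and $x_1$. With independent uniform signs $\sigma_I$ and a constant $\delta\le1$, put
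$$ \gamma=\delta\ell^s\sum_I\sigma_Ib_I,\qquad g^\pm(x)=W(x)+\gamma(x_u)\big(w_1(x_p)\pm w_2(x_p)\big). $$
The functions $w_1,w_2$ are smooth, have integral $1$, and are supported in $(1/8,3/16)$ and $(5/16,3/8)$. The two priors are the laws of $g^+$ and $g^-$.

We have $g_u^+=2\gamma$ and $g_u^-=0$. The two values of $\eta$ are therefore deterministic and differ by $4\varepsilon^2\|\gamma\|^2=c\delta^2\ell^{2s}$. Given the signs, $\|g^\pm\|^2$ has a mean that depends neither on the signs nor on the prior. Changing one $\xi_Q$ modifies it by at most $Ca^2h_Q^p$. By the Efron--Stein inequality, its standard deviation is at most $Ca^2/\sqrt n=o(\ell^{2s})$. By \eqref{eq:odds}, the values of $S$ are also separated by $c\delta^2\ell^{2s}$ with probability tending to one.

We now compare the laws of the data, conditionally on the design. Let $r_i$ be the sup-distance from $U^{(i)}$ to the nearest other design point. For $U^{(i)}$ in the slab, let $Q_i$ be the largest of our cubes that contains $U^{(i)}$ and is such that $\chi_{Q_i}$ vanishes at all other design points. These cubes are distinct, and $h_{Q_i}\ge c\min(h,r_i)$. Hence
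$$ a_{Q_i}^{-2}\le Ca^{-2}\omega_i,\qquad \omega_i=\max(1,h/r_i)^{d/2}. $$
Reveal all the coefficients other than the $\xi_{Q_i}$, which can only increase the distance. The data then reduce to
$$ a_{Q_i}\xi_{Q_i}+\gamma(U_u^{(i)})\,(w_1\pm w_2)(U_p^{(i)}), $$
and these are independent across the cubes $I$.

Fix $I$. For $e=1,2$, let $B_{I,e}$ be the set of $i$ with $U^{(i)}_u\in I$ and $w_e(U_p^{(i)})\ne0$. Let $P_e^+$ and $P_e^-$ be the laws of these observations when $b_Iw_e$ has sign $+$ and $-$. Write $dP_e^\pm=(1\pm\zeta_e)\,d\bar P_e$, where $\bar P_e$ is their average. The two groups have equal signs under the first prior and opposite signs under the second. Their joint densities with respect to $\bar P_1\otimes\bar P_2$ are thus $1+\zeta_1\zeta_2$ and $1-\zeta_1\zeta_2$. For $|y|\le1$,
$$ y^2\le\big(\sqrt{1+y}-\sqrt{1-y}\big)^2\le2y^2 . $$
The squared Hellinger distance contributed by $I$ is therefore at most
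$$ 2\,d_H^2(P_1^+,P_1^-)\,d_H^2(P_2^+,P_2^-)\le C\,\frac{\delta^4\ell^{4s}}{a^4}\sum_{i\in B_{I,1}}\ \sum_{i'\in B_{I,2}}\omega_i\omega_{i'} . $$
The two points in each summand are more than $h$ apart. Given these two points, $\Prob(r_i<r)\le n(2r)^p\le C(r/h)^p$ for $r\le h$, and likewise for $r_{i'}$. Since $d<p$, the conditional second moments of $\omega_i$ and $\omega_{i'}$ are bounded. Summing over $I$ and averaging over the design gives
$$ d_H^2\le C\delta^4\ell^{4s+d}\,n^2a^{-4}\le C\delta^4 . $$
A small constant $\delta$ yields the lower bound $c\ell^{2s}\asymp N^{-4s/(4s+d)}$.

\medskip
\textit{Part 2: the term $N^{-1/2}$.} Let $1/h$ be the smallest even integer above $\Lambda n^{1/p}$, for a large constant $\Lambda$, and put $a=h^t$. Let $\beta$ be the tensor product hat function on $\mathbb R^d$, convolved with an even mollifier of small support. It is smooth, it is supported in $(-2,2)^d$, and $\sum_{z\in\mathbb Z^d}z_1\beta(y-z)=y_1$.

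In the last $p-d$ variables, the region $\{x_p\le1/2\}$ consists of $J=h^{d-p}/2$ cubes of side $h$. Inside these cubes, place rescaled copies $b_1,\dots,b_J$ of a smooth bump, each of integral $h^{p-d}$. Set
$$ g(x)=a\sum_{z}\sum_{j=1}^J\big(\theta hz_1+\xi_{zj}-\bar\xi_z\big)\,\beta(x_u/h-z)\,b_j(x_{d+1},\dots,x_p), $$
where $\bar\xi_z=J^{-1}\sum_j\xi_{zj}$ and $z$ runs over the $O(h^{-d})$ indices whose bumps meet $[0,1]^d$. The two priors correspond to $\theta=0$ and $\theta=\delta/\sqrt n$.

We have $\|g\|_{C^t}\le C$ and $g_u=a\theta x_1/2$, so the values of $\eta$ differ by at least $c\delta N^{-1/2}$. The means of $\|g\|^2-\|g_u\|^2$ differ by $O(a^2/n)$. Its standard deviation is $O(a^2/\sqrt n)=o(N^{-1/2})$, again by Efron--Stein. By \eqref{eq:odds}, $S$ is separated at the same order as $\eta$.

Call $(z,j)$ \emph{seen} if its bump is nonzero at some design point. For fixed $z$, the number of seen pairs is dominated by a binomial variable of mean $n(4h)^d$, which is at most $J/4$ for large $\Lambda$. Since $J\ge cn^{1/p}$, Chernoff's bound shows that, with probability tending to one, at most $J/2$ pairs are seen for every $z$.

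On this event, match each seen $(z,j)$ with a distinct unseen $(z,j')$. Add $\theta hz_1$ to $\xi_{zj}$ and subtract it from $\xi_{zj'}$. This preserves $\bar\xi_z$ and turns the data under the parameter $0$ into the data under $\theta$. We have shifted $O(n)$ independent variables by $O(\theta)$ each. Thus $d_H^2\le C\delta^2$ conditionally on the design, and a small $\delta$ gives the bound. Parts 1 and 2 prove (i).

\medskip
\textit{Part 3: the term $n^{-1/2}$, for unknown input distributions.} Take $Y=\varepsilon(X_1+X_p)$. Let $X_1$ have density $1+\theta(6x^2-6x+1)$ on $[0,1]$ with $\theta\in\{0,\delta/\sqrt n\}$, and let the other inputs be uniform. The quantile functions have bounded derivatives of every order, so $f\in\F(s,t)$ for small $\varepsilon$. The two samples satisfy $d_H^2\le C\delta^2$. The mean of $X_1$ is fixed and its variance changes by $\theta/30$, so both $\eta$ and $S$ change by at least $c\delta/\sqrt n$. With Part 1, this proves (ii).

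\medskip
\textit{Part 4: $d=1$ and $s<1/4$, for unknown input distributions.} We use Poissonization and moment matching, as in \cite{WY}. Fix $\kappa>0$, let $J=\lceil n^{1+\kappa}\rceil$, and take an integer $D\ge2$ with $\kappa D>1$. The monomials are linearly independent on $[1,2]$. Hence there are probability measures $\nu_0,\nu_1$ on $[1,2]$ with equal moments of orders $2,\dots,D$ and different means $\mu_0\ne\mu_1$.

Under the prior $e\in\{0,1\}$, draw independently for each $j\le J$ a uniform type $\tau_j\in\{0,1\}$ and a uniform phase $\theta_j\in[0,2\pi]$. Then draw a weight $\lambda_j$ from $\nu_e$ if $\tau_j=0$, and from $\nu_{1-e}$ if $\tau_j=1$. Give $X_1$ a density proportional to $\lambda_j$ on the cell $[j-1,j)$, and let the other inputs be uniform. On that cell, set
$$ Y=\varepsilon w_0(X_p)+\varepsilon J^{-s}\,b(X_1-j+1)\cos(2\pi\tau_jX_p+\theta_j), $$
with $b$ as in Part 1. On the quantile scale the cells have lengths between $1/(2J)$ and $2/J$, so $f\in\F(s,t)$ for small $\varepsilon$. Only cells of type $0$ contribute to $\Phi$. By the law of large numbers,
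$$ J^{2s}\eta\ \longrightarrow\ \frac{\varepsilon^2\|b\|^2}{2}\,\frac{\mu_e}{\mu_0+\mu_1}\quad\text{in probability.} $$
Moreover $\E(Y)=0$ and $\var(Y)\to\varepsilon^2\|w_0\|^2$. Both $\eta$ and $S$ are thus separated by $cJ^{-2s}$.

Suppose that cell $j$ receives a Poisson number of observations with mean $y\lambda_j$, where $y=2n/J$. The total exceeds $n$ with probability tending to one. Then $n$ of these observations, taken in random order, form an i.i.d.\ sample. It therefore suffices to compare the Poisson experiments, in which the cells are independent.

Given its type and its count, the law of the data in a cell does not depend on $\lambda_j$ or on the prior. For counts $0$ and $1$, it does not depend on the type either, because the phase is uniform. These two counts have the same probabilities under both priors, since $\lambda_j$ has marginal law $(\nu_0+\nu_1)/2$. For a count $l\ge2$, the power series of $e^{-y\lambda}(y\lambda)^l/l!$ contains only powers of $\lambda$ of order at least $2$. Moment matching thus gives
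$$ \sum_{l\ge2}\Big|\int e^{-y\lambda}\frac{(y\lambda)^l}{l!}\,d(\nu_1-\nu_0)(\lambda)\Big|\le Cy^{D+1} . $$
The total variation distance is at most $CJy^{D+1}\le Cn^{1-\kappa D}\to0$. The risk is therefore at least $c\,n^{-2s(1+\kappa)}$ for every $\kappa>0$. With Part 3, this proves (iii). \qed

\subsection*{Proof of Theorem \ref{th:iff}}

\textit{Necessity.} Suppose that $s(1+4t/p)\le d/4$. Then $s<d/4$, and the separation in Part 1 above is at least $cn^{-1/2}$. Let $\varphi_0$ be the influence function associated with $\varepsilon f_0$. On the supports of both priors, $\varphi-\varphi_0$ is centered and bounded by $Ca=o(1)$. If $T_n$ were uniformly efficient, the statistic $T_n-n^{-1}\sum_i\varphi_0(U^{(i)})$ would estimate $\eta$ on these supports with risk $o(n^{-1/2})$. This contradicts Part 1.

For $d\ge2$ we have $p\ge3$, so $s\le1/4$ implies $s(1+4t/p)\le1/3<d/4$, which is the case just treated. For $d=1$ and $s<1/4$, Theorem \ref{th:rates}(iii) excludes even the rate $n^{-1/2}$.

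\medskip
\textit{Sufficiency.} By Theorem \ref{th:eff}, only $d=1$ and $s=1/4$ remains. Fix real weights $\lambda_1,\dots,\lambda_k$ that sum to one. In \eqref{eq:est}, use the default surrogate and the matrix $M(r,r')=\lambda_{|r-r'|}/2$ for $1\le|r-r'|\le k$, with all other entries zero. Constants may now depend on the weights. Steps 1 and 2 of the proof of Proposition \ref{prop:oracle} apply with $K=m$. Their errors are $o(n^{-1/2})$ uniformly on $\F(s,t)$, because $\E(\alpha)\to0$ uniformly.

It remains to treat the bias. For a bounded vector $v$,
$$ \langle v,(I-M)v\rangle=\sum_{l=1}^k\lambda_lD_l(v)+O(1/m),\qquad D_l(v)=\frac1{2m}\sum_{r=1}^{m-l}(v_{r+l}-v_r)^2 . $$
Condition \eqref{H2} gives $\E D_l(\Phi)\le Cm^{-1/2}$, and \eqref{eq:PhiG} gives $\E D_l(\Phi_G-\Phi)\le C/m$. By Cauchy--Schwarz, replacing $\Phi_G$ by $\Phi$ costs $O(m^{-3/4})$ in mean absolute value.

Put $\Gamma=\sum_l\lambda_lD_l(\Phi)$. Deleting the $i$-th observation changes the sum $m\Gamma$ by at most $C\delta_i^{1/2}$, where $\delta_i$ is the length spanned by that point and its $k$ neighbors on each side. Since $\sum_i\delta_i\le2k$, the Efron--Stein inequality gives $\var(\Gamma)\le C/m^2$.

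Two observations at distance $y$ are $l$ ranks apart with probability $\binom{m-2}{l-1}y^{l-1}(1-y)^{m-1-l}$. Hence
$$ |\E(\Gamma)|\le L^2m\int_0^1\sqrt y\;\Big|\sum_{l=1}^k\lambda_l\binom{m-2}{l-1}y^{l-1}(1-y)^{m-1-l}\Big|\,dy . $$
Substitute $y=z/m$ and use dominated convergence. The resulting estimator $T_n$ satisfies
$$ \limsup_{n\to\infty}\ \sup\Delta_n(T_n)\le\sqrt2\,L^2\int_0^\infty\sqrt z\,|\pi(z)|\,e^{-z}dz,\qquad \pi(z)=\sum_{l=1}^k\lambda_l\frac{z^{l-1}}{(l-1)!}, $$
where the supremum is over $\F(s,t)$ and the input distributions.

Every polynomial with $\int_0^\infty\pi(z)e^{-z}dz=1$ arises from some choice of weights. Polynomials are dense in $L^2(e^{-z}dz)$. Approximating $\delta^{-1}e^z\mathbf 1_{[0,\delta]}(z)$ for small $\delta$ and normalizing therefore makes the right-hand side arbitrarily small. Letting the weights change sufficiently slowly with $n$ gives a uniformly efficient estimator. \qed

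\end{document}
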